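\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Imax}{I_{\mathrm{max}}}
\newcommand{\IW}{I_{\mathrm{W}}}

\begin{document}
\title{An asymptotically tight lower bound for codebooks from unions of level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Wang, Fu and Yin split $\F_p^n$ into the $q=p^m$ level sets of a vectorial dual-bent function. Every union of $k$ of these sets gives a codebook that asymptotically achieves the Welch bound when $k/q\to1/2$. We determine how well an arbitrary partition into $q$ equal parts can do. For $\sqrt{8q}\le k\le q/2$, some union of $k$ parts has squared ratio to the Welch bound at least
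\[
\min\left\{\frac{q(q-1)}{3k(q-k)},\ \frac{(q-1)(q-k)}{k(2q-2k-1)}\right\}.
\]
For smaller $k$ the bound is $(1+O(q^{-1/4}))\min\{k,q/(3k)\}$. For every fixed odd prime $p$ and fixed $q$ and $k$, a probabilistic construction attains the bound as $n\to\infty$. In particular, for $q\ge72$ and $(q+2)/3\le k\le q/2$, the excess of the dual-bent construction over the Welch bound can be roughly halved, and no more. In the same range that construction is asymptotically best among even functions with nearly equal level sets. For $p=3$ and $\sqrt{8q}\le k\le q/3$, one explicit partition is within a factor $q/(q-1)$ of the bound for all $k$ at once.
\end{abstract}

\section{Introduction}
An $(N,K)$ codebook $\mathcal{C}$ is a family of $N$ unit vectors $\mathbf{c}_0,\dots,\mathbf{c}_{N-1}$ in $\C^K$. In multiple access communication and in compressed sensing, its quality is measured by the maximum cross-correlation amplitude
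\[
\Imax(\mathcal{C})=\max_{i\ne j}|\mathbf{c}_i\mathbf{c}_j^H|.
\]
Welch \cite{Welch} proved that, for $N\ge K$,
\[
\Imax(\mathcal{C})\ge\IW=\sqrt{\frac{N-K}{(N-1)K}}.
\]
A sequence of codebooks is asymptotically optimal if $\Imax/\IW\to1$.

A standard way to obtain a codebook is to restrict the characters of an abelian group to a subset $D$. Difference sets give equality in the Welch bound \cite{Xia,Ding}. Asymptotically optimal codebooks have been obtained from almost difference sets and products of difference sets \cite{Ding,Hu}, from vectorial dual-bent functions \cite{Heng,Wei}, and recently from linear codes and perfect nonlinear functions \cite{Xie,Heng2}.

The first construction of Wei, Wang, Fu and Yin \cite[Theorem 1]{Wei} has an unusual feature. It uses one function $F:\F_p^n\to\F_q$, and the set $D=F^{-1}(I)$ works for \emph{every} $I\subseteq\F_q$ of size about $q/2$. In other words, the coordinates are divided into $q$ blocks, and it does not matter which half of the blocks is received. This is closely related to the defining property of bent partitions \cite{Anbar,Wang2,Wu}. The first open problem in \cite{Wei} asks whether the range of $|I|$ can be enlarged.

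For the functions used in \cite{Wei}, the answer can be read from their character sums (Remark \ref{Re1}). It remains to ask whether other functions do better. For a surjective function $F:\F_p^n\to\F_q$, let $R_k(F)$ be the largest value of $(\Imax/\IW)^2$ over the codebooks defined by the sets $F^{-1}(I)$ with $|I|=k$. By complementation we may take $k\le q/2$. The Welch bound gives only $R_k(F)\ge1$, while the functions of \cite{Wei} give $R_k(F)\to(q-k)/k$ as $n\to\infty$. We know of no earlier improvement of either estimate that holds for general $k$.

In this paper, we close the gap. Our results are as follows, and the values are collected in Table I.
\begin{itemize}
\item Every balanced $F$ satisfies $R_k(F)\ge\rho_\C(q,k)$, where $\rho_\C$ is defined by an extremal problem on subset sums in the plane (Theorem \ref{Th2}). We solve this problem exactly for $k^2\ge8q$ and asymptotically for smaller $k$ (Theorem \ref{Th1}).
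\item Consequently, if $q\to\infty$ and $2\le k\le q/2$, then balanced functions can have $R_k(F)\to1$ only if $k/q\to1/2$ (Theorem \ref{Th3}).
\item For $p=3$ and $\sqrt{8q}\le k\le q/3$, an explicit function is within a factor $q/(q-1)$ of the bound. Here $q$ may be as large as $\sqrt{3N}$ (Theorem \ref{Th4}).
\item For fixed odd $p$ and fixed $q$ and $k$, the least value of $R_k(F)$ over balanced $F$ tends to $\rho_\C(q,k)$ as $n\to\infty$ (Theorem \ref{Th5}).
\end{itemize}
For example, let $q\ge72$ be odd and $k=(q-1)/2$. The construction of \cite{Wei} gives $1+2/(q-1)$ in the limit, and the optimum is $1+1/q$. The loss is forced by the symmetry $F(-x)=F(x)$ assumed in \cite{Wei}, since even functions obey a larger bound $\rho_\R(q,k)$. All our lower bounds concern the worst $I$ of a given size, and do not restrict a single well-chosen set $D$.

Section II fixes the notation and recalls two known results. Section III solves the extremal problem, and Section IV derives the lower bound. Section V gives the two constructions. Section VI closes with some questions.

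\begin{table}[h]
\centering
\caption{Limiting values of $R_k(F)$ as $n\to\infty$, for fixed $q=p^m$ and $k\le q/2$}
\renewcommand\arraystretch{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Functions & Range of $k$ & Value & Reference\\\hline
dual-bent, as in \cite[Theorem 1]{Wei} & all $k$ & $\frac{q-k}{k}$ & Remark \ref{Re1}\\\hline
best balanced, $p$ odd & $k^2\ge8q$, $3k\ge q+2$ & $\frac{(q-1)(q-k)}{k(2q-2k-1)}$ & Theorems \ref{Th1}, \ref{Th5}\\\hline
best balanced, $p$ odd & $k^2\ge8q$, $3k\le q+1$ & $\frac{q(q-1)}{3k(q-k)}$ & Theorems \ref{Th1}, \ref{Th5}\\\hline
best balanced, $p$ odd & $k^2<8q$ & $(1+O(q^{-1/4}))\min\{k,\frac{q}{3k}\}$ & Theorems \ref{Th1}, \ref{Th5}\\\hline
best balanced, $p=2$ & $k^2\ge2q$ & $\min\{\frac{q(q-1)}{2k(q-k)},\frac{q-k}{k}\}$ & Theorems \ref{Th1}, \ref{Th5}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notations}
The following notation is used throughout.
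\begin{itemize}
\item $p$ is a prime, $q=p^m$, and $\zeta=e^{2\pi\sqrt{-1}/p}$.
\item $k$ is an integer with $1\le k\le q/2$, and $\delta=k/q$ unless stated otherwise.
\item $\chi_a(x)=\zeta^{a\cdot x}$ for $a,x\in\F_p^n$, and $\chi_a(D)=\sum_{x\in D}\chi_a(x)$.
\item A \emph{line} is a one-dimensional linear subspace over $\F_p$.
\item $1_I$ is the indicator function of a set $I$.
\item For $F:\F_p^n\to\F_q$, put $D_{F,I}=F^{-1}(I)$ and $D_{F,i}=F^{-1}(i)$. The function $F$ is \emph{balanced} if all $D_{F,i}$ have the same size, and \emph{even} if $F(-x)=F(x)$ for all $x$.
\item For a vector $u=(u_i)$ and a set $J$ of indices, $u_J=\sum_{i\in J}u_i$, and $|u|$ is the Euclidean norm.
\end{itemize}

\subsection{Codebooks from level sets}
Let $N=p^n$, and let $D\subset\F_p^n$ have size $K$ with $0<K<N$. The codebook
\[
\mathcal{C}_D=\Big\{\tfrac{1}{\sqrt K}(\chi_a(x))_{x\in D}:a\in\F_p^n\Big\},
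\]
regarded as a family indexed by $a$, has alphabet size at most $p$ and satisfies
\begin{equation}\label{ratio}
\Big(\frac{\Imax(\mathcal{C}_D)}{\IW}\Big)^2=\frac{N-1}{K(N-K)}\max_{a\ne0}|\chi_a(D)|^2.
\end{equation}
Parseval's identity reads
\begin{equation}\label{parseval}
\sum_{a\ne0}|\chi_a(D)|^2=K(N-K).
\end{equation}
For surjective $F$, the number $R_k(F)$ is the maximum of \eqref{ratio} over $D=D_{F,I}$ with $|I|=k$. Replacing $D$ by its complement does not change \eqref{ratio}, so nothing is lost by assuming $k\le q/2$.

\subsection{Vectorial dual-bent functions}
Let $p$ be odd, $n$ even and $m\le n/2$, and let $\mathrm{Tr}$ be the trace from $\F_q$ to $\F_p$. Denote by $\mathscr{F}_0$ the class of even functions $F:\F_p^n\to\F_q$ with $F(0)=0$ such that
\[
\sum_{x}\zeta^{\mathrm{Tr}(\alpha F(x))-a\cdot x}=\varepsilon p^{n/2}\zeta^{\mathrm{Tr}(\alpha F^*(a))}\qquad(\alpha\in\F_q^*,\ a\in\F_p^n)
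\]
for some function $F^*:\F_p^n\to\F_q$ and some constant $\varepsilon=\pm1$, with $\varepsilon=1$ if $p>3$. These are the vectorial dual-bent functions of \cite[Theorem 1]{Wei}.

\begin{lemma}[{\cite[Lemmas 5--8]{Wei}}, see also \cite{Wang1,Wang2}]\label{Le1}
Let $F\in\mathscr{F}_0$. Then $F^*$ is even and surjective, $F^*(0)=0$, and for all $a\in\F_p^n$ and $I\subseteq\F_q$,
\[
\chi_a(D_{F,I})=\frac{|I|}{q}\,p^n\,1_{\{0\}}(a)+\varepsilon p^{n/2}\Big(1_I(F^*(a))-\frac{|I|}{q}\Big).
\]
\end{lemma}

\begin{remark}\label{Re1}
Let $F\in\mathscr{F}_0$ and $|I|=k$. By Lemma \ref{Le1}, we have $|K-\delta N|\le\sqrt N$ and $\max_{a\ne0}|\chi_a(D_{F,I})|\le(1-\delta)\sqrt N$, with equality in the latter if $I\ne\{0\}$. Hence, for $q\to\infty$ and $k\ge2$, these codebooks are asymptotically optimal exactly when $k/q\to1/2$. For fixed $q$ and $k$, we get $R_k(F)\to(q-k)/k$ as $n\to\infty$.
\end{remark}

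\subsection{Matchings in hypergraphs}
We need the following case of Pippenger's theorem.

\begin{lemma}[\cite{Pippenger}]\label{Le2}
For every integer $t\ge1$ and every $\gamma>0$, there are $\gamma'>0$ and $M_0$ with the following property. Suppose that a $t$-uniform hypergraph has $M\ge M_0$ vertices, each vertex lies in exactly $\Delta>0$ edges, and any two vertices lie in at most $\gamma'\Delta$ common edges. Then some pairwise disjoint edges cover at least $(1-\gamma)M$ vertices.
\end{lemma}

\section{Some results on subset sums of zero-sum vectors}
In this section $q\ge2$ may be any integer, and $\K$ is $\R$ or $\C$. Put
\[
U_\K=\Big\{u\in\K^q:\sum_iu_i=0\Big\},\qquad \|u\|=\max_{|I|=k}|u_I|.
\]
If all sums $u_I$ vanish, then all $u_i$ are equal, so $\|\cdot\|$ is a norm on $U_\K$. Define
\begin{equation}\label{rho}
\Lambda_\K(q,k)=\max\{|u|^2:u\in U_\K,\ \|u\|\le1\},\qquad
\rho_\K(q,k)=\frac{q(q-1)}{k(q-k)\Lambda_\K(q,k)}.
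\end{equation}
Related problems concern large signed sums of $k$ unit vectors \cite{Ambrus1} and the smallest $k$-term sum of a zero-sum family \cite{Ambrus2,Pinasco}. In \eqref{rho} the lengths $|u_i|$ are free, and for large $k$ the maximum is attained with all but at most three entries equal. The next lemma treats the exceptional entries.

\begin{lemma}\label{Le3}
Let $\delta,\gamma\in[0,1/2]$ be arbitrary, and let $z_1,\dots,z_s\in\K$ have sum $z$. Suppose that $|z_J-\delta z|\le1$ for all $J\subseteq\{1,\dots,s\}$. Then
\[
\sum_i|z_i|^2-\gamma|z|^2\le
\begin{cases}
\max\big\{3,\ \frac{2}{1-\delta}-\frac{\gamma}{(1-\delta)^2}\big\},&\text{if }\K=\C,\\[2pt]
\max\big\{2,\ \frac{1-\gamma}{(1-\delta)^2}\big\},&\text{if }\K=\R.
\end{cases}
\]
\end{lemma}
\begin{proof}
Taking $J=\{1,\dots,s\}$ gives $|z|\le1/(1-\delta)$. If $i\ne j$ and $\mathrm{Re}(z_i\overline{z_j})\ge0$, replace $z_i$ and $z_j$ by their sum. This preserves the hypothesis and $z$, and does not decrease $\sum|z_i|^2$. We may also append zeros.

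Let $\K=\C$. Any four complex numbers contain such a pair, so we may assume $s=3$. The three sets $J$ of size two give
\[
3\ge\sum_{i=1}^3|(1-\delta)z-z_i|^2=\sum_{i=1}^3|z_i|^2-(1-\delta)(3\delta-1)|z|^2.
\]
Thus $\sum|z_i|^2-\gamma|z|^2\le3+((1-\delta)(3\delta-1)-\gamma)|z|^2$. The right side is affine in $|z|^2$, and its values at $|z|=0$ and $|z|=1/(1-\delta)$ are the two stated numbers.

Let $\K=\R$. We may assume $s=2$ and $z_1\ge0\ge z_2$, and by symmetry $z\ge0$. The set $J=\{1\}$ gives $z_1\le1+\delta z$, so $|z_2|=z_1-z\le1-(1-\delta)z$. Hence
\[
z_1^2+z_2^2-\gamma z^2\le(1+\delta z)^2+(1-(1-\delta)z)^2-\gamma z^2.
\]
The right side is convex in $z$, because $\delta^2+(1-\delta)^2\ge1/2\ge\gamma$. Its values at $z=0$ and $z=1/(1-\delta)$ are the two stated numbers.
\end{proof}

\begin{theorem}\label{Th1}
Let $1\le k\le q/2$.
\begin{itemize}
\item[(i)] If $k^2\ge8q$, then
\[
\rho_\C(q,k)=\min\Big\{\frac{q(q-1)}{3k(q-k)},\ \frac{(q-1)(q-k)}{k(2q-2k-1)}\Big\}.
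\]
The minimum is the first term if $3k\le q+1$, and the second term otherwise.
\item[(ii)] If $k^2\ge2q$, then
\[
\rho_\R(q,k)=\min\Big\{\frac{q(q-1)}{2k(q-k)},\ \frac{q-k}{k}\Big\}.
\]
\item[(iii)] Put $d_\C=3$ and $d_\R=2$. If $k^2<8q$, then, with an absolute implied constant,
\[
\rho_\K(q,k)=(1+O(q^{-1/4}))\min\Big\{k,\ \frac{q}{d_\K k}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) are equivalent to
\begin{equation}\label{Lambda}
\Lambda_\C=\max\Big\{3,\frac{q(2q-2k-1)}{(q-k)^2}\Big\},\qquad
\Lambda_\R=\max\Big\{2,\frac{q(q-1)}{(q-k)^2}\Big\}.
\end{equation}
These are the bounds of Lemma \ref{Le3} for $\delta=k/q$ and $\gamma=1/q$. The last assertion of (i) follows from $3(q-k)^2-q(2q-2k-1)=(q-k)(q-3k)+q$.

\emph{Extremal vectors.} Let $z_1,\dots,z_q$ satisfy the hypothesis of Lemma \ref{Le3}, and put $u_i=z_i-z/q$. Then $u\in U_\K$ and $u_I=z_I-\delta z$ for $|I|=k$. Hence $\|u\|\le1$ and $|u|^2=\sum|z_i|^2-|z|^2/q$. Take the nonzero $z_i$ to be
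\[
\Big(1,\frac{-1+\sqrt{-3}}{2},\frac{-1-\sqrt{-3}}{2}\Big),\quad
\Big(\frac{1+\sqrt{4\delta-3}}{2(1-\delta)},\frac{1-\sqrt{4\delta-3}}{2(1-\delta)}\Big),\quad
(1,-1),\quad\text{or}\quad\Big(\frac1{1-\delta}\Big).
\]
Each list satisfies the hypothesis. For the second one, use $(1-2\delta)^2+3-4\delta=4(1-\delta)^2$. The resulting values of $|u|^2$ are the four numbers in \eqref{Lambda}, in order.

\emph{The upper bound on $\Lambda_\K$ in (i) and (ii).} Let $u\in U_\K$ with $\|u\|\le1$. Choose a set $B$ of $q-k$ indices and a number $b\in\K$ that minimize $\sum_{i\in B}|u_i-b|^2$. (This is the least trimmed squares estimator \cite{Rousseeuw}.) Let $S$ be the complement of $B$, and put $z_i=u_i-b$ and $\omega=\max_{i\in B}|z_i|$. By minimality, $z_B=0$ and $|z_i|\ge\omega$ for all $i\in S$. Therefore $z_S=-qb$, and
\begin{equation}\label{trim}
|u|^2=\sum_{i=1}^q|z_i|^2-\frac{|z_S|^2}{q}\le\sum_{i\in S}|z_i|^2+(q-k)\omega^2-\frac{|z_S|^2}{q}.
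\end{equation}
For $J\subseteq S$, the mean of $u_{J\cup J'}$ over all $J'\subseteq B$ of size $k-|J|$ is $z_J+kb$. Hence
\begin{equation}\label{hyp}
|z_J-\delta z_S|\le1\qquad(J\subseteq S).
\end{equation}

Let $\K=\C$. Split $S$ into classes $S_1,\dots,S_4$, of sizes $k_1,\dots,k_4$, so that the $z_i$ in each class lie in one closed quadrant. Within a class all inner products are nonnegative. If $\omega>0$, then the unit vectors $z_i/|z_i|$, $i\in S_l$, have a sum of modulus at least $k_l/\sqrt2$, as projection onto the bisector shows. It follows that
\[
|z_{S_l}|^2-\sum_{i\in S_l}|z_i|^2=\sum_{\substack{i,j\in S_l\\ i\ne j}}\mathrm{Re}(z_i\overline{z_j})\ge\omega^2\Big(\frac{k_l^2}{2}-k_l\Big),
\]
and this also holds if $\omega=0$. The sum of the right sides over $l$ is at least $\omega^2(k^2/8-k)\ge(q-k)\omega^2$. So \eqref{trim} gives
\[
|u|^2\le\sum_l|z_{S_l}|^2-\frac{|z_S|^2}{q}.
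\]
By \eqref{hyp}, Lemma \ref{Le3} applies to the numbers $z_{S_l}$, which proves (i).

For $\K=\R$, use two classes, according to sign. The gain is then at least $\omega^2\sum_l(k_l^2-k_l)\ge\omega^2(k^2/2-k)\ge(q-k)\omega^2$, which proves (ii).

\emph{Proof of (iii).} We may assume that $q$ is large. Put $d=d_\K$ and $\mu=\max\{d,q/k^2\}$. It suffices to show that $\Lambda_\K=(1+O(q^{-1/4}))\mu$. The vectors above give $\Lambda_\K\ge d$. A vector with $\lfloor q/2\rfloor$ entries $1/k$ and equally many entries $-1/k$ gives $\Lambda_\K\ge(q-1)/k^2$.

Conversely, let $u\in U_\K$ with $\|u\|\le1$ and $|u_1|\ge\dots\ge|u_q|$. For $|J|\le k$, the mean of $u_I$ over the $k$-sets $I\supseteq J$ is $\frac{q-k}{q-|J|}u_J$, so $|u_J|\le2$. Splitting $J$ by the sign of the real part, and again by the sign of the imaginary part, gives $\sum_{i\in J}|u_i|\le8$. In particular,
\[
|u_i|\le8/\min\{i,k\}.
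\]

Let $g=\lceil q^{1/8}\rceil$, and cut the square $[-8/k,8/k]^2$ into $g^2$ equal squares. In each of them, collect the indices $i>k$ whose $u_i$ lie there into disjoint $k$-sets, leaving fewer than $k$ unused. Call all these sets $B_1,\dots,B_h$. Then $q/(2k)\le h\le q/k$. Put
\[
y_l=u_{B_l},\qquad Y=\frac1h\sum_l|y_l|^2\le1.
\]
The entries outside $\bigcup B_l$ have a sum of modulus at most $8+8g^2$. As $u$ has sum zero,
\begin{equation}\label{mean}
\Big|\frac1h\sum_ly_l\Big|=O(g^2k/q)=O(q^{-1/4}).
\end{equation}
With $s=\lceil\sqrt k\rceil$, we bound $|u|^2$ in four parts.
\begin{itemize}
\item Each small square has squared diameter $512/(gk)^2$. So the sets $B_l$ contribute
\[
\sum_l\Big(\frac{|y_l|^2}{k}+\sum_{i\in B_l}\Big|u_i-\frac{y_l}{k}\Big|^2\Big)\le\frac{q}{k^2}\Big(Y+\frac{512}{g^2}\Big).
\]
\item The unused indices $i>k$ contribute at most $64g^2/k=O(\mu q^{-1/4})$.
\item The indices $s<i\le k$ contribute at most $64/s=O(k^{-1/2})$.
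\item Let $J\subseteq\{1,\dots,s\}$. Averaging over the completions of $J$ to a $k$-set by elements of $B_l$ gives $|u_J+(1-|J|/k)y_l|\le1$, so $|u_J+y_l|\le1+s/k$. We square, average over $l$, and use \eqref{mean} and $|u_J|\le2$ to get
\[
|u_J|^2\le1-Y+O(k^{-1/2}+q^{-1/4}).
\]
By Lemma \ref{Le3} with $\delta=\gamma=0$, after rescaling, the indices $i\le s$ contribute at most $d(1-Y)+O(k^{-1/2}+q^{-1/4})$.
\end{itemize}
Finally, $d(1-Y)+qY/k^2\le\mu$ and $k^{-1/2}=(q/k^2)^{1/4}q^{-1/4}\le\mu q^{-1/4}$. Hence $|u|^2\le(1+O(q^{-1/4}))\mu$.
\end{proof}

\section{A lower bound for codebooks from level sets}
The functions in $\mathscr{F}_0$ are not exactly balanced, so we state the bound for all surjective $F$. Write $K_I=|D_{F,I}|$, and let $\kappa_k(F)$ be the mean of $K_I(N-K_I)$ over all $k$-sets $I$, divided by its maximum. Then $\kappa_k(F)=1$ for balanced $F$. For fixed $q$, we have $\kappa_k(F)\to1$ whenever $|D_{F,i}|/N\to1/q$ for all $i$.

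\begin{theorem}\label{Th2}
Every surjective function $F:\F_p^n\to\F_q$ satisfies
\[
R_k(F)\ge\kappa_k(F)\,\rho_\C(q,k).
\]
If $F$ is even, and in particular if $p=2$, then $R_k(F)\ge\kappa_k(F)\,\rho_\R(q,k)$.
\end{theorem}
\begin{proof}
For $a\ne0$, the vector $u(a)=(\chi_a(D_{F,i}))_{i\in\F_q}$ lies in $U_\C$, and it lies in $U_\R$ if $F$ is even. Let $\K$ be the corresponding field. By \eqref{parseval},
\[
\sum_{a\ne0}|u(a)|^2=T,\qquad\text{where }T=\sum_{i\ne j}|D_{F,i}||D_{F,j}|.
\]
So $|u(a)|^2\ge T/(N-1)$ for some $a\ne0$. By the definition of $\Lambda_\K$, some $k$-set $I$ then has $|\chi_a(D_{F,I})|^2\ge T/((N-1)\Lambda_\K)$. Now \eqref{ratio} gives
\[
R_k(F)\ge\frac{T}{\Lambda_\K\max_IK_I(N-K_I)}.
\]
The mean of $K_I(N-K_I)=\sum_{i\in I,\,j\notin I}|D_{F,i}||D_{F,j}|$ is $\frac{k(q-k)}{q(q-1)}T$, and the result follows from \eqref{rho}.
\end{proof}

The next theorem shows that no other choice of a balanced function widens the range of densities in \cite[Theorem 1]{Wei}.

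\begin{theorem}\label{Th3}
Consider a sequence of surjective functions $F:\F_p^n\to\F_q$ and integers $2\le k\le q/2$, with $q\to\infty$ and $\kappa_k(F)\to1$. If $R_k(F)\to1$, then $k/q\to1/2$.
\end{theorem}
\begin{proof}
Theorem \ref{Th2} gives $\limsup\rho_\C(q,k)\le1$. Along a subsequence with $k^2<8q$, Theorem \ref{Th1}(iii) would give $\liminf\rho_\C\ge2$. So Theorem \ref{Th1}(i) eventually applies. Its first term is at least $\frac43(1-\frac1q)$, and its second term is $(1+o(1))\frac{q}{2k}$.
\end{proof}

\begin{remark}\label{Re2}
\begin{itemize}
\item[(i)] Fix $q$ odd, and suppose that $k^2\ge2q$ and $2(q-k)^2\le q(q-1)$. For large $q$ this means roughly $k\ge0.293q$. Then $\rho_\R(q,k)=(q-k)/k$. By Remark \ref{Re1}, the functions of \cite{Wei} are asymptotically best, as $n\to\infty$, among all even functions with $|D_{F,i}|/N\to1/q$.
\item[(ii)] If $q\ge72$ and $(q+2)/3\le k\le q/2$, then the inequalities in (i) hold, $k^2\ge8q$, and
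\[
\rho_\C(q,k)-1=\frac{q-k-1}{2q-2k-1}\Big(\frac{q-k}{k}-1\Big).
\]
By Theorem \ref{Th5} below, for odd $q$ this factor, slightly less than $1/2$, is exactly what can be gained by giving up evenness.
\item[(iii)] Changing the group does not help. Let $(h_{ax})$ be any complex Hadamard matrix of order $N$, with its columns divided into nonempty blocks $D_1,\dots,D_q$. Take as codewords its normalized rows, restricted to $k$ blocks. For $a\ne b$, the numbers $u_i(a,b)=\sum_{x\in D_i}h_{ax}\overline{h_{bx}}$ have sum zero, and $\sum_{a\ne b}|u_i(a,b)|^2=N|D_i|(N-|D_i|)$. So the proof of Theorem \ref{Th2} applies unchanged.
\end{itemize}
\end{remark}

\section{Constructions of codebooks approaching the lower bound}
To approach Theorem \ref{Th2}, the vectors $u(a)$ should resemble the extremal vectors of Theorem \ref{Th1}. For $F\in\mathscr{F}_0$, Lemma \ref{Le1} shows that $u(a)$ has one exceptional entry, whereas the complex extremal vectors have two or three.

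\subsection{The first construction of codebooks}
For $p=3$, three exceptional entries arise by restricting $F$ to an affine hyperplane. Restriction to hyperplanes is a classical operation on bent functions; see \cite{Canteaut}.

\begin{theorem}\label{Th4}
Let $F:\F_3^n\to\F_q$ belong to $\mathscr{F}_0$, and suppose that $F^*(b)=0$ for some $b\ne0$. Identify $P=\{x:b\cdot x=1\}$ with $\F_3^{n-1}$ by an affine bijection, and let $G$ be the restriction of $F$ to $P$. Then $G$ is balanced. For every $k$-set $I$, the codebook $\mathcal{C}_{D_{G,I}}$ has $N=3^{n-1}$ and $K=kN/q$, and its cross-correlation amplitudes over ordered pairs $a_1\ne a_2$ are
\[
|\mathbf{c}_{a_1}\mathbf{c}_{a_2}^H|=
\begin{cases}
\frac1K\sqrt{N/3},&3K(N-K)\ \text{times},\\
0,&N(N-1)-3K(N-K)\ \text{times}.
\end{cases}
\]
Consequently,
\[
R_k(G)=\Big(1-\frac1N\Big)\frac{q^2}{3k(q-k)},
\]
and $R_k(G)<\frac{q}{q-1}\rho_\C(q,k)$ whenever $\sqrt{8q}\le k\le q/3$.
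\end{theorem}
\begin{proof}
For all $a\in\F_3^n$ and $I\subseteq\F_q$,
\[
\chi_a(D_{F,I}\cap P)=\frac13\sum_{t\in\F_3}\zeta^{-t}\chi_{a+tb}(D_{F,I}).
\]
Since $F^*(tb)=0$ for all $t$, Lemma \ref{Le1} with $a=0$ gives $|D_{F,I}\cap P|=3^{n-1}|I|/q$. Thus $G$ is balanced.

Up to constant factors of modulus one, the nontrivial characters of $\F_3^{n-1}$ are the restrictions to $P$ of the $\chi_a$ with $a\notin\F_3b$. For such $a$, Lemma \ref{Le1} gives
\[
\chi_a(D_{F,I}\cap P)=\varepsilon3^{n/2-1}\sum_{t\in\F_3}\zeta^{-t}1_I(F^*(a+tb)).
\]
A sum of distinct cube roots of unity has modulus $0$ or $1$, and $3^{n/2-1}=\sqrt{N/3}$. By \eqref{parseval}, the nonzero value occurs for exactly $3K(N-K)/N$ characters, and each character corresponds to $N$ ordered pairs. The remaining claims follow from \eqref{ratio} and Theorem \ref{Th1}(i).
\end{proof}

\begin{remark}
Take the spread function $F(x,y)=xy^{q-2}$ on $\F_q^2$ (cf.\ \cite{Dillon}), with the trace inner product. Its dual is $F^*(a_1,a_2)=-a_2a_1^{q-2}$, so we may take $b=(0,1)$. Then $N=q^2/3$ and
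\[
D_{G,I}=\{(iy,y):i\in I,\ \mathrm{Tr}(y)=1\}.
\]
For $q=81$ and $k=27$, every $I$ gives a ternary $(2187,729)$ codebook with $\Imax=1/27$, and $R_k(G)\approx1.499$. No balanced function goes below $\rho_\C=40/27\approx1.481$. The limit for $\mathscr{F}_0$ is $2$.
\end{remark}

\subsection{The second construction of codebooks}
In this subsection $p$, $q$ and $k$ are fixed. Let $\K=\C$ for odd $p$ and $\K=\R$ for $p=2$, and write $U=U_\K$ and $\Lambda=\Lambda_\K(q,k)$. We mix Fourier coefficients at random, keep those that land near an extremal vector, and mix the others again. At the end we equalize the sizes of the coefficients and pack them into the frequency space.

Let $\mathbf{e}_i$, $i\in\F_q$, be the standard basis of $\K^q$, written as columns. For a balanced $F:\F_p^n\to\F_q$, put
\[
\widehat F(c)=p^{-n}\sum_x\zeta^{c\cdot x}\mathbf{e}_{F(x)}=p^{-n}(\chi_c(D_{F,i}))_i,\qquad\text{so that}\qquad
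\mathbf{e}_{F(x)}=\sum_c\zeta^{-c\cdot x}\widehat F(c).
\]
The coefficients on a line must be treated together. Let $X$ be the real vector space of families $v=(v_t)_{t\in\F_p^*}$ with $v_t\in U$ and $v_{-t}=\overline{v_t}$. On $X$ define
\[
|v|^2=\frac1{p-1}\sum_t|v_t|^2,\qquad\|v\|=\max_t\|v_t\|,\qquad(\tau v)_t=\zeta^tv_t.
\]
Then $\|v\|^2\le pk|v|^2$. Both norms are preserved by $\tau$, and by each permutation $\pi$ of $\F_q$ acting on the coordinates of all $v_t$. For $c\ne0$, put $v_F(c)=(\widehat F(tc))_t\in X$. Its two norms depend only on the line through $c$, and \eqref{parseval} gives
\begin{equation}\label{energy}
\sum_{c\ne0}|v_F(c)|^2=1-1/q.
\end{equation}

We use two operations on balanced functions. The first changes the relative sizes of the coefficients.

\begin{lemma}\label{Le4}
Let $F:\F_p^n\to\F_q$ be balanced. Assign a nonnegative integer to each line, let $s$ be the sum of these integers, and let $d(c)$ be the one assigned to the line through $c\ne0$. Then there are a balanced function $F_1$ on $\F_p^{n(s+1)}$ and disjoint sets $S_c$ ($c\ne0$) of nonzero vectors such that $|S_c|=p^{2(s-d(c))}$ and
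\[
v_{F_1}(a)=p^{d(c)-s}\tau^{\nu(a)}v_F(c)\qquad(a\in S_c)
\]
for some $\nu(a)\in\F_p$. For all other $a\ne0$, we have $v_{F_1}(a)=0$.
\end{lemma}
\begin{proof}
List the lines with the assigned multiplicities as $\ell_1,\dots,\ell_s$. Define
\[
F_1(x,y_1,z_1,\dots,y_s,z_s)=F\Big(x+\sum_jy_jz_j\Big),\qquad y_j\in\F_p,\ z_j\in\ell_j^\perp.
\]
This function is balanced, and
\[
\mathbf{e}_{F_1}=\sum_c\zeta^{-c\cdot x}\prod_{j:\,c\notin\ell_j}\zeta^{-y_j(c\cdot z_j)}\,\widehat F(c).
\]
For $c\ne0$, the product has $s-d(c)$ factors, and in each of them $c\cdot z_j$ is a nonzero linear form on $\ell_j^\perp$. For $t\in\F_p^*$,
\[
\zeta^{-ty_j(c\cdot z_j)}=\frac1p\sum_{\alpha_j,\gamma_j\in\F_p}\zeta^{t\alpha_j\gamma_j}\zeta^{-t(\alpha_jy_j+\gamma_j\,c\cdot z_j)}.
\]
Let $S_c$ consist of the linear forms $c\cdot x+\sum_{j:\,c\notin\ell_j}(\alpha_jy_j+\gamma_j\,c\cdot z_j)$. Different choices of $c$, $(\alpha_j)$ and $(\gamma_j)$ give different forms. The lemma follows with $\nu=\sum_j\alpha_j\gamma_j$.
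\end{proof}

The second operation is concatenation, as in McFarland's difference sets \cite{McFarland} and the building sets of Davis and Jedwab \cite{Davis}. For each $y\in\F_p^h$, take an injective linear map $A_y:\F_p^n\to\F_p^l$, a vector $x_y\in\F_p^n$ and a permutation $\pi_y$ of $\F_q$. Then
\begin{equation}\label{glue}
F'(x,y)=\pi_y\big(F(A_y^Tx+x_y)\big),\qquad x\in\F_p^l,\ y\in\F_p^h,
\end{equation}
is balanced. Substituting the Fourier expansion of $F$ gives $v_{F'}(0,b)=0$ for $b\ne0$, and
\begin{equation}\label{gluehat}
v_{F'}(a,b)=p^{-h}\sum_{(y,c):\,A_yc=a}\pi_y\,\tau^{\,b\cdot y-c\cdot x_y}\,v_F(c)\qquad(a\ne0).
\end{equation}

The next lemma gives a sufficient condition in the form of Kraft's inequality.

\begin{lemma}\label{Le5}
Let $F$ be balanced, $\beta>0$ and $r\in\{0,1\}$. For each $c\ne0$ with $v_F(c)\ne0$, let $e(c)$ be the greatest integer $e\equiv r\pmod2$ such that $p^{e/2}\|v_F(c)\|<\beta$. Suppose that $\sum_cp^{-e(c)}<1$. Then, for every sufficiently large $n'\equiv r\pmod2$, there is a balanced $F':\F_p^{n'}\to\F_q$ with $\|\widehat{F'}(a)\|<\beta p^{-n'/2}$ for all $a\ne0$.
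\end{lemma}
\begin{proof}
Let $e_0=\min e(c)$. Apply Lemma \ref{Le4} with $d(c)=(e(c)-e_0)/2$, and with $d(c)=0$ if $v_F(c)=0$. Put $e=2s+e_0$ and $S=\{a\ne0:v_{F_1}(a)\ne0\}$. Then
\[
0<|S|=\sum_cp^{e-e(c)}<p^e,\qquad\|v_{F_1}(a)\|<\beta p^{-e/2}\quad(a\ne0).
\]

For large $h$, form a hypergraph whose vertices are the $M$ lines of $\F_p^{h+e}$. Its edges are the images of $S$ under injective linear maps into $\F_p^{h+e}$, each viewed as a set of $t=|S|/(p-1)$ lines. The general linear group preserves the hypergraph and is 2-transitive on the vertices. So all vertices have the same degree $\Delta$, and any two lie in $\Delta(t-1)/(M-1)$ common edges. By Lemma \ref{Le2}, there are $(1-o(1))p^{h+e}/|S|$ disjoint edges as $h\to\infty$. This exceeds $p^h$ for large $h$.

Hence we can choose maps $A_y$, $y\in\F_p^h$, for which the sets $A_yS$ are disjoint. Apply \eqref{glue} to $F_1$, with $x_y=0$ and $\pi_y$ the identity. The sum in \eqref{gluehat} has at most one nonzero term, so $\|v_{F'}(a,b)\|<\beta p^{-h-e/2}$. The number of variables is $n'=2h+e$, and $e\equiv r\pmod2$.
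\end{proof}

Now fix $r\in\{0,1\}$ and positive numbers $\beta$, $\lambda$ with
\begin{equation}\label{beta}
1-1/q<\lambda<\beta^2\Lambda.
\end{equation}
The set
\[
\Omega=\{v\in X:\|v\|<\beta,\ |v|^2>\lambda\}
\]
is open. It is nonempty, since we may take $v_t$, $1\le t\le p/2$, to be a suitable multiple of an extremal vector in \eqref{rho}. Define
\[
w(v)=\max\{p^{-e}:e\in\mathbb{Z},\ e\equiv r\ (\mathrm{mod}\ 2),\ p^{e/2}v\in\Omega\},
\]
with $w(v)=0$ if there is no such $e$. The function $w$ is invariant under $\tau$ and all $\pi$, and
\[
w(pv)=p^2w(v),\qquad w(v)\le|v|^2/\lambda.
\]
Since $\Omega$ is open, $w(v')\ge w(v)$ for all $v'$ close enough to $v$.

Call $c\ne0$ \emph{good} for $F$ if $w(v_F(c))>0$, and \emph{bad} otherwise. This depends only on the line through $c$. Put
\[
W(F)=\sum_{c\ne0}w(v_F(c)),\qquad B(F)=\sum_{c\ \mathrm{bad}}|v_F(c)|^2.
\]
By \eqref{energy}, every balanced $F$ satisfies
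\begin{equation}\label{Wbound}
W(F)\le(1-1/q)/\lambda<1.
\end{equation}

\begin{lemma}\label{Le6}
For every $\sigma\in(0,1)$, there is a balanced function $F$, in some number of variables, with $B(F)<\sigma$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the centred isotropic Gaussian vector in $(X,|\cdot|)$ with $\E|\Gamma|^2=1$. Put
\[
2\eta=\min_{\sigma\le B\le1}\Pr(\sqrt B\,\Gamma\in\Omega).
\]
The probability is positive and continuous in $B$, so $\eta>0$. We show that if $F$ is balanced and $B(F)\ge\sigma$, then some balanced $F'$ has $W(F')\ge W(F)+\eta$. By \eqref{Wbound}, this can be repeated only finitely often, which proves the lemma.

\emph{The random function.} Fix $F$, and let $L\equiv r\pmod2$ be a large integer. All limits below are taken as $L\to\infty$. Apply Lemma \ref{Le4} with $d(c)=L$ for good $c$ and $d(c)=0$ for bad $c$. Add dummy variables to $F_1$, if necessary, so that its domain has size $N_1\ge p^{2s+L}$. This only adds zero coefficients. Put
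\[
Q=p^h=N_1p^{L-2s}.
\]
Apply \eqref{glue} to $F_1$, choosing invertible matrices $A_y$, vectors $x_y$ and permutations $\pi_y$ independently and uniformly.

Fix $(a,b)$ with $a\ne0$. By \eqref{gluehat}, $v_{F'}(a,b)=\Xi/Q$, where
\[
\Xi=\sum_y\xi_y,\qquad\xi_y=\pi_y\tau^{\nu_y}v_{F_1}(c_y),\qquad c_y=A_y^{-1}a,\qquad\nu_y=b\cdot y-c_y\cdot x_y.
\]
All the variables $c_y$, $\nu_y$, $\pi_y$ are independent and uniform, with $c_y$ ranging over the nonzero vectors. So the law of $\Xi$ does not depend on $(a,b)$. There are $(N_1-1)Q$ such pairs, and hence
\begin{equation}\label{EW}
\E\,W(F')\ge\frac{N_1-1}{Q}\,\E\,w(\Xi).
\end{equation}
Call $y$ \emph{special} if $c_y\in S_c$ for some good $c$. For good $c$, we have $|S_c|=p^{2s-2L}=N_1p^{-L}/Q$. Thus the probability that some $y$ is special is $O(p^{-L})$.

\emph{The sum over the other indices.} Let $\xi_y'=0$ if $y$ is special and $\xi_y'=\xi_y$ otherwise, and put
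\[
Z=p^{s-L/2}\sum_y\xi_y'=\sqrt{N_1/Q}\sum_y\xi_y'.
\]
The summands of $Z$ are independent. They have mean zero, by averaging over $\nu_y$, and norm at most $p^{-L/2}$, by Lemma \ref{Le4} and \eqref{energy}.

Averaging over $\nu_y$ also gives $\E Z_tZ_{t'}^H=0$ for $t\ne t'$. The matrix $\E Z_tZ_t^H$ commutes with all permutation matrices and annihilates the all-one vector, so it is a multiple of the orthogonal projection onto $U$. Its trace is
\[
\frac{N_1}{N_1-1}\sum_{c\ \mathrm{bad}}|\widehat F(tc)|^2=\frac{N_1}{N_1-1}B(F),
\]
because the set of bad vectors is invariant under scalars. Therefore, for $v\in X$, the real random variable $\sum_tv_t^HZ_t$ has variance proportional to $|v|^2$. That is, $Z$ has isotropic covariance, and $\E|Z|^2\to B(F)$. By the Lindeberg central limit theorem, $Z$ converges in distribution to $\sqrt{B(F)}\,\Gamma$. As $\Omega$ is open,
\[
\Pr(Z\in\Omega)\ge2\eta-o(1).
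\]

\emph{The estimate.} We bound the right side of \eqref{EW} from below on disjoint events.
\begin{itemize}
\item Suppose that no index is special and $Z\in\Omega$. Then $p^{(2s-L)/2}\,\Xi\in\Omega$, so $w(\Xi)\ge p^{L-2s}=Q/N_1$. This event contributes at least $2\eta-o(1)$.
\item Fix an index $y$ and a good $c$. Suppose that $c_y\in S_c$ and that no other index is special. Then, for some $\nu$,
\[
p^{s-L}\,\Xi=\pi_y\tau^\nu v_F(c)+p^{-L/2}Z^{(y)},
\]
where $Z^{(y)}$ is $Z$ with the $y$-th summand omitted. This vector is independent of $(c_y,\nu_y,\pi_y)$, and $\E|Z^{(y)}|^2\le2$. Choose $\theta>0$, independent of $L$, such that $w\ge w(v_F(c))$ within distance $\theta$ of $v_F(c)$. Given $c_y\in S_c$, with probability $1-o(1)$ no other index is special and $|p^{-L/2}Z^{(y)}|<\theta$. In that case $w(\Xi)\ge p^{2L-2s}w(v_F(c))$. Summing over the $Q$ indices $y$, these events contribute at least
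\[
\frac{N_1-1}{Q}\cdot Q\cdot\frac{p^{2s-2L}}{N_1-1}\cdot(1-o(1))\,p^{2L-2s}w(v_F(c))=(1-o(1))\,w(v_F(c)).
\]
\end{itemize}
Summing over the finitely many good $c$ gives $\E\,W(F')\ge W(F)+2\eta-o(1)$. So, for large $L$, some outcome has $W(F')\ge W(F)+\eta$.
\end{proof}

\begin{theorem}\label{Th5}
Fix a prime $p$, a power $q=p^m$ and an integer $1\le k\le q/2$. Then
\[
\lim_{n\to\infty}\ \min\{R_k(F):F:\F_p^n\to\F_q\text{ balanced}\}=
\begin{cases}
\rho_\C(q,k),&\text{if $p$ is odd},\\
\rho_\R(q,k),&\text{if }p=2.
\end{cases}
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{Th2}. For the upper bound, take $r\in\{0,1\}$ and $\beta$, $\lambda$ as in \eqref{beta}. Choose $\sigma\in(0,1)$ with
\[
\frac{1-1/q}{\lambda}+\frac{p^3k\sigma}{\beta^2}<1,
\]
and let $F$ be given by Lemma \ref{Le6}. Define $e(c)$ as in Lemma \ref{Le5}. For good $c$, we have $p^{-e(c)}\le w(v_F(c))$. For bad $c$ with $v_F(c)\ne0$, the maximality of $e(c)$ gives
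\[
p^{-e(c)}\le\frac{p^2\|v_F(c)\|^2}{\beta^2}\le\frac{p^3k|v_F(c)|^2}{\beta^2}.
\]
Together with \eqref{Wbound}, this yields $\sum_cp^{-e(c)}<1$.

Apply Lemma \ref{Le5}, once for each value of $r$. For every large $n$ we obtain a balanced $F'$ on $\F_p^n$ with $|\chi_a(D_{F',I})|<\beta\sqrt N$ for all $a\ne0$ and all $k$-sets $I$. By \eqref{ratio},
\[
R_k(F')\le\frac{\beta^2q^2}{k(q-k)}.
\]
As $\beta^2$ decreases to $(1-1/q)/\Lambda$, the right side tends to $\rho_\K(q,k)$.
\end{proof}

\begin{remark}
For $q=2$, Theorem \ref{Th5} reduces to the known existence of balanced Boolean functions with asymptotically optimal nonlinearity; see Schmidt \cite{Schmidt}, whose proof uses Gauss sums and discrepancy theory. For larger $q$, the directions of the vectors $\widehat F(a)$ must be controlled as well as their lengths, which is the purpose of Lemma \ref{Le6}. Our argument gives no useful rate of convergence in $n$.
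\end{remark}

\section{Conclusion}
For fixed $q=p^m$ and $k$, we found the limiting optimum, as $n\to\infty$, of the worst cross-correlation among codebooks defined by $k$ of $q$ equal parts of $\F_p^n$. For odd $p$ it has a closed form when $\sqrt{8q}\le k\le q/2$. The restriction to density $1/2$ in \cite[Theorem 1]{Wei} is unavoidable for balanced functions when $q\to\infty$ and $2\le k\le q/2$. For $q\ge72$ and $(q+2)/3\le k\le q/2$, the excess over the Welch bound in that theorem can be roughly halved, but not by even functions with nearly equal level sets. We leave three questions open.
\begin{itemize}
\item Is there an explicit construction that approaches the second term of Theorem \ref{Th1}(i), with $q$ as large as a fixed power of $N$?
\item For odd $p$, can even functions approach $\rho_\R(q,k)$ when $2(q-k)^2>q(q-1)$?
\item What is the exact value of $\rho_\C(q,k)$ when $k\ge2$ and $k^2<8q$?
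\end{itemize}

\end{document}
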